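# The attainable limit laws of rate-optimal density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hengartner and Matzner-Løber showed that a twice continuously differentiable density can be estimated at a point at the rate $n^{2/5}$ with a centered normal limit. We determine all the laws that can take the place of the normal. A law $\nu$ is the limit of $n^{2/5}(\widehat f(x)-f(x))/\sqrt{f(x)}$, for one estimator and every such density positive at $x$, if and only if for each $\varepsilon>0$ there is a $C$ such that $\nu((t-\varepsilon,t+\varepsilon))\ge\exp(-C(1+|t|^{5/2}))$ for all $t$. In particular, the limit can be symmetric and have any mass less than one at zero. With $s$ continuous derivatives in dimension $d$, the rate is $n^{s/(2s+d)}$ and the exponent is $2+d/s$. For $s=2$ and $d=1$ we also find an explicit critical value for the tail constant of $\nu$. Below it the estimator can keep its rate uniformly over a given Sacks–Ylvisaker class, and above it no estimator can.

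**Mathematics Subject Classification.** 62G07, 62G20.

**Keywords and phrases.** Nonparametric density estimation, limit distribution, bias reduction, superefficiency, confidence intervals.

## Introduction

Let $X_1,\dots,X_n$ be independent with a twice continuously differentiable density $f$, and suppose that $f(x)>0$. The kernel estimator $\widetilde f$ with bandwidth $n^{-1/5}$ and a bounded, compactly supported, symmetric probability kernel $K$ satisfies

$$n^{2/5}\,\frac{\widetilde f(x)-f(x)}{\sqrt{f(x)}}\Longrightarrow\mathcal N\left(\frac{f''(x)}{2\sqrt{f(x)}}\int u^2K(u)\,\mathrm du,\ \|K\|_2^2\right).\tag{1}$$

The unknown mean is what prevents the direct use of (1) for confidence intervals. The main theorem of Hengartner and Matzner-Løber [13, Thm. 1.3] removes it without further smoothness. They correct an oversmoothed pilot estimator multiplicatively, in the manner of Jones *et al.* [15] and Hjort and Glad [14], and obtain the limit $\mathcal N(0,\|K\|_2^2)$ for every fixed $f$.

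Work on bias correction has concentrated on the accuracy of such normal approximations. Hall [12] compared explicit correction with undersmoothing. Calonico *et al.* [6] obtained Edgeworth expansions for a corrected estimator whose standard error accounts for the correction, and Cheng and Chen [7] bootstrapped the corrected estimator to get confidence bands. In all of these results the pointwise limit is Gaussian.

The known obstructions mostly concern statements that are uniform in $f$. The rate $n^{2/5}$ is minimax (Farrell [10]). Honest confidence intervals cannot adapt to additional smoothness (Low [17]), and superefficiency at one function is paid for at others (see Cai and Low [5]). Pfanzagl [18] showed that, in problems of this type, convergence to a limit law at the optimal rate cannot in general be locally uniform. These results do not say which limits are possible for every fixed $f$. In regular parametric models that question is governed by Hájek's convolution theorem, which forces a Gaussian factor into the limit at almost every parameter; see Beran [3].

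This paper answers the question in the model of [13]. Theorem 1.2 gives a necessary and sufficient condition for a law to be the common limit of an estimator at all twice continuously differentiable densities positive at $x$. The condition only asks that no interval be too light. Normal laws satisfy it, but no Gaussian factor is needed. For instance, for any $C>0$ and $0<\beta\le1$ there is an estimator with a symmetric limit law such that, for all these densities,

$$\lim_{n\to\infty}\mathbb P_f\left[n^{2/5}|\widehat f(x)-f(x)|>u\sqrt{f(x)}\right]=\beta e^{-Cu^{5/2}},\qquad u>0.\tag{2}$$

One can neither take $\beta=0$ nor increase the exponent $5/2$. As in [13], asymptotic unbiasedness refers to the centering of the limit law. Section 2 treats every integer smoothness and every dimension. In the original model, it also finds the exact critical value of $C$ for (2) to be compatible with a uniform rate of convergence over a Sacks–Ylvisaker class.

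## 1. Estimators with a prescribed limit law

In this section the dimension is $d=1$ and the smoothness is $s=2$. The formulas keep the letters $d$ and $s$ so that they can be reused in Section 2. Put

$$b_n=n^{-1/(2s+d)},\qquad r_n=b_n^s,\qquad p=2+d/s,\qquad \Delta_f(T)=\frac{T-f(x)}{r_n\sqrt{f(x)}}.$$

Let $\mathcal F$ be the set of $s$ times continuously differentiable densities with $f(x)>0$. An estimator $\widehat f(x)$ *attains* the law $\nu$ if $\Delta_f(\widehat f(x))\Rightarrow\nu$ under every $f\in\mathcal F$. Estimators may be randomized unless the contrary is stated. We use three conditions.

**K.** The kernel $K$ is bounded, has compact support and integrates to one, and its moments of orders $1,\dots,s$ vanish.

**D.** The density satisfies $f(x)>0$, and $f(x+u)=P(u)+o(|u|^s)$ as $u\to0$ for a polynomial $P$ of degree at most $s$ with $P(0)=f(x)$.

**T.** For every $\varepsilon>0$ there is a $C<\infty$ such that
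$$\nu\big((t-\varepsilon,t+\varepsilon)\big)\ge\exp\big(-C(1+|t|^p)\big)\quad\text{for all }t\in\mathbb R.$$

Every $f\in\mathcal F$ satisfies (D). A family of densities satisfies (D) *uniformly* if $f(x)$ is bounded away from zero and the remainder is $o(|u|^s)$ uniformly over the family. Uniform convergence of laws refers to the Prokhorov metric.

### 1.1. Multiscale kernel estimators

Write $K_h(u)=h^{-d}K(u/h)$. Let $\widehat\sigma^2$ be the larger of $1/n$ and $n^{-1}\sum_{i\le n}K_{b_n}(X_i-x)$.

Take a block $B$ of $\lfloor\alpha n\rfloor$ observations and parameters $q>1$, $\kappa>0$ and $H\ge1$. For $j\ge0$ set

$$h_j=Hq^j,\qquad\lambda_j=\kappa h_j^s,\qquad\widetilde f_j=\frac1{|B|}\sum_{i\in B}K_{h_jb_n}(X_i-x).$$

Start from $U_{n,0}=\widetilde f_0$, and let $U_{n,j}$ be the point of

$$\big[\widetilde f_j-\lambda_jr_n\widehat\sigma,\ \widetilde f_j+\lambda_jr_n\widehat\sigma\big]$$

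that is closest to $U_{n,j-1}$. The *multiscale estimator* is $U_n=U_{n,J_n}$, with $J_n=\lceil\log\log n\rceil$.

Comparing intervals across bandwidths is the idea of Lepski [16] and of Goldenshluger and Nemirovski [11]. Devroye *et al.* [8] combine intervals to get deviation bounds at many confidence levels at once, and Ben-Hamou and Guyader [2] do so in nonparametric regression. Minimax exponential bounds for densities were studied by Bagdasarov and Ostrovskii [1]. What we need here is a limit law that is free of $f$.

With $\theta=d/(2s+d)$, define

$$v_j=\frac{\|K\|_2^2}{\alpha h_j^d},\qquad\Gamma=1+\sum_{j\ge1}e^{-\lambda_j^2/(2v_j)},\qquad\gamma=\frac{\alpha(1-\theta)^2\theta^{d/s}}{2q^d\kappa^{d/s}\|K\|_2^2}.\tag{3}$$

**Proposition 1.1.** *Assume (K). Then $\Delta_f(U_n)\Rightarrow U$, uniformly over every family satisfying (D) uniformly. The law of $U$ has no atoms, does not depend on $f$, and satisfies*

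$$\mathbb P[|U|\ge u]\le2\Gamma\exp\left(-\max\left\{\frac{u^2}{2v_0},\ \gamma u^p\right\}\right),\qquad u>0.\tag{4}$$

*The convergence holds jointly for any countable collection of parameter values on disjoint blocks, and the limits from different blocks are independent.*

**Remark 1.** The constant $\gamma$ does not depend on $H$, and it tends to infinity as $\kappa\to0$. When $H\to\infty$ with the other parameters fixed, $v_0\to0$ and $\Gamma\to1$.

### 1.2. Multi-step kernel estimator

Let $\nu$ satisfy (T), with distribution function $F$ and quantile function $Q$. Since $F$ is strictly increasing, $Q$ is continuous on $(0,1)$ and $Q(F(t))=t$.

Split the sample into disjoint blocks $B_0,B_1,\dots$ of sizes $\lfloor\alpha_in\rfloor$, where $0<\alpha_0<1$ and $\alpha_i=(1-\alpha_0)2^{-i}$ for $i\ge1$. Let $k_n$ be the largest $k$ for which $B_{2k+1}$ is not empty. The finitely many $n$ for which the following definition makes no sense play no role.

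*Initial step.* Let $R_n$ be the rank of the first observation of $B_1$ within $B_1$, using first coordinates if $d>1$. Put $W_n=(R_n-1/2)/|B_1|$. Compute a multiscale estimator $U_n^{(0)}$ on $B_0$, with $H$ chosen as a function of $\lceil|Q(W_n)|\rceil$, and set

$$S_0=U_n^{(0)}+r_n\widehat\sigma\,Q(W_n).$$

*Step $k\ge1$.* Compute a multiscale estimator $U_n'$ on $B_{2k}$. Then compute another one, $U_n''$, on $B_{2k+1}$, with parameters chosen as a function of $k$ and $\lceil|S_{k-1}-U_n'|/(r_n\widehat\sigma)\rceil$. Set

$$S_k=U_n''+r_n\widehat\sigma\,Q\left(G_k\left(\frac{S_{k-1}-U_n''}{r_n\widehat\sigma}\right)\right).\tag{5}$$

Here $G_k$ is the limiting distribution function of its own argument. It does not depend on $f$. The estimator is

$$\widehat f(x)=\max\{S_{k_n},0\}.\tag{6}$$

Each step thus measures the current error with fresh data and moves its law closer to $\nu$. Section 4.2 specifies the parameters so that the standardized moves are bounded by a summable sequence, whatever the data. The late steps, which may be badly biased at a given $n$, therefore do no harm. Our main theorem says that this construction reaches every law that can be reached at all.

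**Theorem 1.2.** *For a probability law $\nu$ on $\mathbb R$, the following are equivalent.*

*(a) Some estimator attains $\nu$.*

*(b) The law $\nu$ satisfies (T).*

*(c) There is a nonnegative, nonrandomized estimator such that $\Delta_f(\widehat f(x))\Rightarrow\nu$ for every density satisfying (D), uniformly over every family satisfying (D) uniformly.*

*Under (b), one can take the estimator (6) in (c), with any kernel satisfying (K).*

**Remark 2.** The law $\mathcal N(0,v)$ satisfies (T) for every $v>0$. This gives the conclusion of [13, Thm. 1.3], for a different estimator and under (D) alone. Some purely atomic laws also satisfy (T). An example is the mixture, with weights $2^{-k}$, $k\ge1$, of the standard normal law rounded to the grid $2^{-k}\mathbb Z$. Laws without full support fail (T), and so does the law with density proportional to $e^{-|t|^3}$.

**Remark 3.** The point mass at zero fails (T). Hence no estimator has error $o_P(n^{-2/5})$ at every $f\in\mathcal F$, and the rate is optimal even for fixed densities.

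The obstruction remains when the limit is allowed to depend on $f$. Give $\mathcal F$ the topology of convergence in $L_1$ together with locally uniform convergence of the derivatives of orders $0,\dots,s$.

**Theorem 1.3.** *Suppose that $\Delta_f(\widehat f(x))\Rightarrow\nu_f$ under every $f\in\mathcal F$. Then $\nu_f$ satisfies (T) for all $f$ in a dense $G_\delta$ subset of $\mathcal F$.*

**Corollary 1.4.** *Let $s=2$, $d=1$, $C>0$ and $0<\beta\le1$. There is a nonnegative estimator with a symmetric limit law such that (2) holds for every density satisfying (D). For every $0<\eta<\beta$, the interval*

$$\widehat f(x)\pm n^{-2/5}\sqrt{\widehat f(x)}\left(\frac1C\log\frac\beta\eta\right)^{2/5}$$

*has limiting coverage $1-\eta$, uniformly over every family satisfying (D) uniformly.*

*Proof.* Let $\nu$ be the symmetric law with $\nu(\{|t|>u\})=\beta e^{-Cu^p}$ for $u\ge0$. It gives $(t-\varepsilon,t+\varepsilon)$ a mass of at least $\frac\beta2e^{-C|t|^p}(1-e^{-C\varepsilon^p})$, so it satisfies (T). Its only possible atom is at zero. Apply Theorem 1.2 and note that $\widehat f(x)/f(x)\to1$ in probability. $\square$

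## 2. Extensions

### 2.1. Higher smoothness and several dimensions

**Theorem 2.1.** *Proposition 1.1 and Theorems 1.2 and 1.3 hold for densities on $\mathbb R^d$, for all integers $s\ge1$ and $d\ge1$. The rate is $n^{s/(2s+d)}$ and the exponent in (T) is $p=2+d/s$.*

The proofs in Sections 4.1–4.3 are written in this generality.

### 2.2. Uniform rates of convergence

Return to $s=2$ and $d=1$. An atom at zero recalls the Hodges estimator, so one should ask what happens to the worst case. For $L>0$ and $0<a<1/2$, let $\Sigma(L,a)$ be the set of densities that are differentiable at $x$ and satisfy

$$f(x)\ge a,\qquad|f(x+u)-f(x)-f'(x)u|\le Lu^2\quad\text{for }|u|\le1.$$

Classes of this type go back to Sacks and Ylvisaker [20]. An estimator *keeps its rate* on $\Sigma(L,a)$ if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{f\in\Sigma(L,a)}\mathbb P_f\big[|\Delta_f(\widehat f(x))|>M\big]=0.$$

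Define the tail constant of $\nu$, for any $p$, by

$$C_\nu=\inf_{\ell>0}\limsup_{|t|\to\infty}\frac{-\log\nu((t-\ell,t+\ell))}{|t|^p}.$$

It is finite under (T). It is zero for normal laws and equals $C$ for the law in (2).

**Theorem 2.2.** *Let $s=2$, $d=1$, $L>0$ and $0<a<1/2$. Let $\nu$ satisfy (T), and put*

$$C^*(L,a)=\frac{8\,a^{1/4}}{15\sqrt{2L}}.$$

*(i) If $C_\nu<C^*(L,a)$, the estimator in Theorem 1.2(c) can be chosen to keep its rate on $\Sigma(L,a)$.*

*(ii) If $C_\nu>C^*(L,a)$, no estimator that attains $\nu$ keeps its rate on $\Sigma(L,a)$.*

**Remark 4.** Only the tails matter. In particular, when $C<C^*(L,a)$, the atom $1-\beta$ in (2) can be arbitrarily close to one with no loss in the uniform rate. The theorem does not decide the case $C_\nu=C^*(L,a)$.

## 3. Discussion

A normal limit can be made more concentrated by enlarging the constant in the bandwidth. A comparison at a single confidence level therefore says little, and the gain in Corollary 1.4 concerns all levels at once. Given any normal limit and any $C$, the right side of (2) is below the normal tail at every $u>0$ once $\beta$ is small enough. Conversely, if $\beta<1$, every normal tail exceeds (2) for all small $u$ and all large $u$. As $\eta\to0$, the width of the interval of level $1-\eta$ grows like $(\log(1/\eta))^{2/5}$ instead of $(\log(1/\eta))^{1/2}$. By (T), no attainable law has quantiles of smaller order.

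The convergence in Theorem 1.2(c) is uniform only over families with a common modulus for the Taylor remainder, so there is no conflict with [17] or [18]. The rule (6) does not depend on $x$, and its conclusion holds at each point where (D) does.

The estimator (6) serves to locate the boundary of what is possible. It depends on the order of the sample, it is not normalized to integrate to one, and its convergence may be slow. We make no claim about its moments or its behavior in small samples.

## 4. Asymptotics: Proofs of the theorems

In Sections 4.1 and 4.2 the density may vary with $n$ within a family that satisfies (D) uniformly. Convergence along all such sequences is the uniform convergence that we claim. Write $\rho_n=\widehat\sigma/\sqrt{f(x)}$.

### 4.1. Proof of Proposition 1.1

On a small fixed ball, the remainder in (D) is bounded and $f$ has integral at most one. So $P$ is bounded in $L_1$ of that ball, and its coefficients are bounded. Consequently $f(x)$ is bounded, and $f(x+u)/f(x)\to1$ as $u\to0$, uniformly over the family.

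Put $\xi_{n,j}=\Delta_f(\widetilde f_j)$. We have $h_{J_n}b_n\to0$ and $nb_n^dr_n^2=1$. Conditions (K) and (D) then give, for large $n$ and all $j\le J_n$,

$$|\mathbb E\,\xi_{n,j}|\le\eta_nh_j^s,\qquad\operatorname{Var}\xi_{n,j}\le2v_j\le2v_0,\tag{7}$$

where $\eta_n\to0$. The same computation shows that $\rho_n\to1$ in probability.

For fixed $j$, the summands of $\xi_{n,j}$ are bounded by $O(r_n)$. By Lindeberg's theorem, $(\xi_{n,j})_{j\ge0}$ converges in finite dimensional distributions to a centered Gaussian sequence $(\xi_j)$ with covariance $\alpha^{-1}\int K_{h_j}K_{h_k}$. In particular $\operatorname{Var}\xi_j=v_j$. This holds jointly for several parameter values and blocks, with independent limits for different blocks.

Let $U_0=\xi_0$, and let $U_j$ be the projection of $U_{j-1}$ on $[\xi_j-\lambda_j,\xi_j+\lambda_j]$. The variable $\Delta_f(U_{n,j})$ obeys the same recursion with the intervals $I_j=[\xi_{n,j}-\rho_n\lambda_j,\xi_{n,j}+\rho_n\lambda_j]$. Hence $\Delta_f(U_{n,j})\Rightarrow U_j$ for fixed $j$.

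For $j\ge1$, let $\Omega_{n,j}$ be the event that $1/2\le\rho_n\le2$ and $|\xi_{n,k}|\le\lambda_k/4$ for all $j\le k\le J_n$. By (7) and Chebyshev's inequality,

$$\limsup_{n\to\infty}\mathbb P[\Omega_{n,j}^c]\le128v_0\sum_{k\ge j}\lambda_k^{-2},$$

which tends to zero as $j\to\infty$. On $\Omega_{n,j}$,

$$[-\lambda_k/4,\lambda_k/4]\subset I_k\subset[-9\lambda_k/4,9\lambda_k/4],\qquad j\le k\le J_n.$$

Projection on an interval containing zero does not increase the absolute value. Therefore $|\Delta_f(U_{n,k})|\le9\lambda_j/4$ for $k\ge j$, and the projections have no effect once $\lambda_k\ge9\lambda_j$. If $q^{sj_0}\ge9$ and $n$ is large, it follows that $U_n=U_{n,j+j_0}$ on $\Omega_{n,j}$.

The same argument shows that $U_j$ is almost surely constant from some index on. Call this value $U$. Letting $n\to\infty$ and then $j\to\infty$ gives $\Delta_f(U_n)\Rightarrow U$, and the joint convergence follows in the same way. The variable $U$ is almost surely one of the countably many Gaussian variables $\xi_0$ and $\xi_j\pm\lambda_j$, so it has no atoms.

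It remains to prove (4). We have $U_j\le\xi_j+\lambda_j$ and $U_k\le\max\{U_{k-1},\xi_k-\lambda_k\}$. If $\lambda_j<u$, then

$$\mathbb P[U>u]\le\mathbb P[\xi_j>u-\lambda_j]+\sum_{k>j}\mathbb P[\xi_k>u+\lambda_k]\le\Gamma\exp\left(-\frac{(u-\lambda_j)^2}{2v_j}\right),\tag{8}$$

because $(u+\lambda_k)^2/v_k\ge u^2/v_j+\lambda_k^2/v_k$ for $k>j$. Starting instead from $U_0=\xi_0$ gives $\mathbb P[U>u]\le\Gamma e^{-u^2/(2v_0)}$ for all $u>0$.

If $\lambda_0>\theta u$, then $h_0^d>(\theta u/\kappa)^{d/s}$, so $u^2/(2v_0)\ge\gamma u^p$. Otherwise take the largest $j$ with $\lambda_j\le\theta u$. Then $h_j^d>q^{-d}(\theta u/\kappa)^{d/s}$, so $(u-\lambda_j)^2/(2v_j)\ge\gamma u^p$ in (8). Since $U$ is symmetric and has no atoms, (4) follows. $\square$

### 4.2. Proof that (b) implies (c) in Theorem 1.2

We first describe the limits of the steps. They are built from a uniform variable $W$ on $(0,1)$ and from the limits in Proposition 1.1, taken independent of $W$ and independent across blocks.

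Put $V_0=Q(W)$. Let $Z_0$ be the limit variable on $B_0$ with $H=H_m$, where $m=\lceil|V_0|\rceil$, and set $E_0=V_0+Z_0$.

For $k\ge1$, let $Z_k'$ be the limit variable on $B_{2k}$. Let $Z_k$ be the limit variable on $B_{2k+1}$ whose parameters correspond to $k$ and $m=\lceil|E_{k-1}-Z_k'|\rceil$. Set

$$Y_k=E_{k-1}-Z_k,\qquad V_k=Q(G_k(Y_k)),\qquad E_k=V_k+Z_k,$$

where $G_k$ is the distribution function of $Y_k$. None of these laws depends on $f$. Conditioning on the earlier blocks shows that $E_{k-1}-Z_k'$ and $Y_k$ have no atoms.

Say that a random variable $X$ is *$\delta$-close* to $\nu$ if

$$F(t-\delta)\le\mathbb P[X\le t]\le F(t+\delta)\quad\text{for all }t.$$

**Proposition 4.1.** *Let $\nu$ satisfy (T). Suppose that $K$ and the parameters $\alpha_0,q,\kappa$ on $B_0$ give $\gamma>C_\nu$ in (3). The remaining parameters can be chosen so that $E_k$ is $\delta_k$-close to $\nu$ for every $k\ge0$, where $\delta_0<\infty$ and $\delta_k=2^{1-k}$ for $k\ge1$. Moreover,*

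$$|Q(G_k(y))-y|\le\delta_{k-1}+\delta_k\qquad\text{for all }y\in\mathbb R,\ k\ge1.\tag{9}$$

*Proof. The initial step.* Fix $\gamma'$ with $C_\nu<\gamma'<\gamma$. By the definition of $C_\nu$ for large $|t|$, and by (T) for bounded $t$, there are $\ell>0$ and $c>0$ such that

$$\min\{\nu((t-\ell,t]),\ \nu((t,t+\ell])\}\ge ce^{-\gamma'|t|^p}\quad\text{for all }t.$$

Choose $\zeta\in(0,1)$ with $\gamma(1-\zeta)^p>\gamma'$. Then choose $t_0>0$ such that

$$4e^{-\gamma(1-\zeta)^pt^p}\le\frac c2e^{-\gamma't^p}\quad\text{for }t\ge t_0.$$

By (4) and Remark 1, for each integer $m\ge0$ we can take $H_m$ so large that $\Gamma\le2$ and

$$\mathbb P[|U|>\ell]\le\frac c2\exp\big(-\gamma'\max\{t_0,m/\zeta\}^p\big).$$

We claim that

$$\mathbb P\big[|Z_0|>\ell,\ |V_0|+|Z_0|\ge|t|\big]\le ce^{-\gamma'|t|^p}\quad\text{for all }t.$$

For $|t|\le t_0$ this follows from the choice of $H_m$. For $|t|>t_0$ the event is contained in

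$$\{|Z_0|>\ell,\ m\ge\zeta|t|\}\cup\{|Z_0|>(1-\zeta)|t|\}.$$

Condition on $W$. Each of these two events has probability at most $\frac c2e^{-\gamma'|t|^p}$, the first by the choice of $H_m$ and the second by (4). This proves the claim. Since $V_0$ has law $\nu$, Lemma 5.1 with $\delta=0$ and $\varepsilon=\ell$ shows that $E_0$ is $2\ell$-close to $\nu$. Put $\delta_0=2\ell$.

*Step $k$.* Write $E=E_{k-1}$, $\delta=\delta_{k-1}$ and $\varepsilon=2^{-k}$, and drop the index $k$ elsewhere. Call a limit variable $U$ *$A$-accurate* if

$$\mathbb P[|U|\ge u]\le e^{-A(1+u^p)}\quad\text{for all }u\ge\varepsilon.$$

Such variables exist on every block and for every $A$. Indeed, take $q=2$, then $\kappa$ so small that $\gamma\ge A+(A+\log4)\varepsilon^{-p}$, and then $H$ so large that $\Gamma\le2$.

Let $Z'$ be $A$-accurate, with $A$ to be fixed below. Given $m=\lceil|E-Z'|\rceil$, let $Z$ be $A(1+m^p)$-accurate. Define

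$$N(r)=\mathbb P\big[|Z|>\varepsilon,\ |E|+|Z|\ge r\big].$$

We always have $N(r)\le e^{-A}$. Let $r\ge3$. Since $|E|\le m+|Z'|$, the event forces one of $m$, $|Z'|$ and $|Z|$ to be at least $r/3$. The three events

$$\{|Z|>\varepsilon,\ m\ge r/3\},\qquad\{|Z'|\ge r/3\},\qquad\{|Z|\ge r/3\}$$

each have probability at most $e^{-A(1+(r/3)^p)}$. Hence there is a $c'>0$, depending only on $\delta$ and $p$, such that

$$N(|t|)\le N\big((|t|-\delta-1)/2\big)\le3e^{-Ac'(1+|t|^p)}\quad\text{for all }t.\tag{10}$$

By (T), the right side of (12) in Lemma 5.1 is at least $e^{-C(1+|t|^p)}$, both for the pair $(\delta,\varepsilon)$ and for the pair $(0,\varepsilon)$. Here $C$ does not depend on $A$. Fix $A$ with $Ac'\ge C+\log3$.

Apply Lemma 5.1 first to $E$ and $Y=E-Z$. The left side of (12) is at most $N(|t|)$, so $Y$ is $(\delta+2\varepsilon)$-close to $\nu$. Thus

$$0<F(y-\delta-2\varepsilon)\le G(y)\le F(y+\delta+2\varepsilon)<1.$$

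Applying $Q$ gives (9), since $2\varepsilon=\delta_k$.

Since $G$ is continuous, $V=Q(G(Y))$ has law $\nu$. By (9), $|V|\le|E|+|Z|+\delta+1$. Apply Lemma 5.1 now to $V$ and $V+Z$, with the pair $(0,\varepsilon)$. The left side of (12) is at most $N((|t|-\delta-1)/2)$. By (10), $E_k=V+Z$ is $2\varepsilon$-close to $\nu$, which completes the induction. $\square$

We return to finite samples. The hypothesis $\gamma>C_\nu$ holds when $\kappa$ is small. The law of $W_n$ does not depend on $f$ and converges to the uniform law, and $W_n$ is independent of the blocks other than $B_1$.

For fixed $k$, the variable $\Delta_f(S_k)$ is a function of $W_n$, of $\rho_n$, and of the standardized errors of countably many multiscale estimators. This function is composed of continuous operations and of the $k+1$ choices of an integer $m$. At the limit point these choices are almost surely locally constant. For the initial step, this is because $w\mapsto\lceil|Q(w)|\rceil$ has countably many discontinuities. For step $i\ge1$, it is because $E_{i-1}-Z_i'$ has no atoms. Proposition 1.1 and the continuous mapping theorem therefore give

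$$\Delta_f(S_k)\Longrightarrow E_k\qquad(n\to\infty).$$

By (5) and (9), for every sample and every $k\le k_n$,

$$|\Delta_f(S_{k_n})-\Delta_f(S_k)|\le\rho_n\sum_{i>k}(\delta_{i-1}+\delta_i).\tag{11}$$

The sum tends to zero as $k\to\infty$, and $E_k\Rightarrow\nu$ by Proposition 4.1. Since $k_n\to\infty$ and $\rho_n\to1$ in probability, letting $n\to\infty$ and then $k\to\infty$ yields $\Delta_f(S_{k_n})\Rightarrow\nu$ (see [4, Thm. 3.2]). In particular $S_{k_n}>0$ with probability tending to one, so (6) has the same limit. $\square$

### 4.3. Proof of Theorem 1.3 and end of the proof of Theorem 1.2

We use Baire's theorem to find densities near which the convergence is almost uniform. This classical device is used in statistics by, among others, Putter and van Zwet [19].

The space $\mathcal F$ is a relatively open subset of a closed subset of the Fréchet space $L_1\cap C^s$, so it is a Baire space. Let $\Lambda_n(f)$ be the law of $\Delta_f(\widehat f(x))$ under $f$, and let $\varrho$ be the Prokhorov metric. Each $\Lambda_n$ is continuous on $\mathcal F$, because $f\mapsto f(x)$ is continuous and the law of the sample is continuous in total variation. The sets

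$$\mathcal F_{k,N}=\{f:\varrho(\Lambda_n(f),\Lambda_m(f))\le1/k\text{ for all }n,m\ge N\}$$

are therefore closed, and for each $k$ they cover $\mathcal F$. Hence $\bigcap_k\bigcup_N\operatorname{int}\mathcal F_{k,N}$ is a dense $G_\delta$. Fix $f$ in it.

For each $k$, there are an $N$ and a neighborhood $\mathcal U\subset\mathcal F_{k,N}$ of $f$ on which $\varrho(\Lambda_N(g),\Lambda_N(f))\le1/k$. The triangle inequality gives

$$\varrho(\Lambda_n(g),\nu_f)\le3/k\qquad\text{for }g\in\mathcal U,\ n\ge N.$$

Fix $\varepsilon>0$ and a point $y$ in the support of $\nu_f$. Put

$$\beta=\min\left\{\frac\varepsilon4,\ \frac12\nu_f\big((y-\varepsilon/4,y+\varepsilon/4)\big)\right\}>0,$$

and take $k$ with $3/k<\beta$. Then

$$\mathbb P_g\big[|\Delta_g(\widehat f(x))-y|\le\varepsilon/2\big]\ge\beta\qquad\text{for }g\in\mathcal U,\ n\ge N.$$

Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$ and $\int\psi=0$. For $\tau\ne0$ and $\eta>0$, put $w=(|\tau|/\eta)^{1/s}$ and

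$$g_n(z)=f(z)+\tau r_n\sqrt{f(x)}\ \psi\left(\frac{z-x}{wb_n}\right).$$

This is a density for large $n$. The derivatives of order $s$ of $g_n-f$ are bounded by $\eta$ times a constant that does not depend on $\tau$. The derivatives of lower order tend to zero uniformly, and the $L_1$ norm tends to zero. We can therefore fix $\eta$, independently of $\tau$, such that for each $\tau$ we have $g_n\in\mathcal U$ for all large $n$. The Kullback–Leibler divergence satisfies

$$n\,\mathrm{KL}(g_n,f)\le n\int\frac{(g_n-f)^2}f\longrightarrow\tau^2w^d\|\psi\|_2^2=\eta^{-d/s}\|\psi\|_2^2\,|\tau|^p.$$

Lemma 5.2 gives

$$\nu_f\big((y+\tau-\varepsilon,\ y+\tau+\varepsilon)\big)\ge\exp\left(-\frac{\eta^{-d/s}\|\psi\|_2^2|\tau|^p+\log2}\beta\right).$$

The same bound holds for $\tau=0$, with $g_n=f$. Taking $\tau=t-y$ proves (T), and hence Theorem 1.3.

With $\nu_f=\nu$ for all $f$, this shows that (a) implies (b) in Theorem 1.2. Since (c) clearly implies (a), Theorems 1.2 and 2.1 are proved. $\square$

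### 4.4. Proof of Theorem 2.2

The parabolic kernel and perturbation below are the familiar extremal pair for this type of class; see Sacks and Ylvisaker [20] and Donoho and Liu [9].

*Part (i).* Let $K^{\mathrm E}(u)=\frac34(1-u^2)_+$. For $R>1$ put $\omega=1/(R^2-1)$ and, as in Schucany and Sommers [21],

$$K=(1+\omega)K^{\mathrm E}-\omega K_R^{\mathrm E}.$$

This kernel satisfies (K). Also $\int u^2|K|\le2(1+\omega)/5$, and $\|K\|_2^2\to3/5$ as $R\to\infty$. Put $\kappa_0=2(1+\omega)L/(5\sqrt a)$. On the block $B_0$, formula (3) reads

$$\gamma=\frac{8\alpha_0}{25\,q\sqrt{5\kappa}\ \|K\|_2^2}.$$

It tends to $C^*(L,a)$ as $\alpha_0\uparrow1$, $q\downarrow1$, $\kappa/\kappa_0\downarrow1$ and $R\to\infty$. So we can fix these parameters with $\kappa>\kappa_0$ and $\gamma>C_\nu$. Section 4.2 then gives an estimator with property (c).

Fix $H$ and consider the multiscale estimator $U_n$ on $B_0$. As in Section 4.1, $f(x)$ and $f'(x)$ are bounded on $\Sigma(L,a)$. Uniformly over this class, we have $\rho_n\to1$ in probability and, for large $n$ and all $k\le J_n$,

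$$|\mathbb E\,\xi_{n,k}|\le\kappa_0h_k^2,\qquad\operatorname{Var}\xi_{n,k}\le2v_0.$$

Let $\kappa_1=(\kappa_0+\kappa)/2$ and $j\ge1$. Outside an event of probability at most

$$o(1)+\frac{2v_0}{(\kappa_1-\kappa_0)^2}\sum_{k\ge j}h_k^{-4},$$

we have $\kappa_1/\kappa\le\rho_n\le2$ and $|\xi_{n,k}|\le\kappa_1h_k^2$ for all $j\le k\le J_n$. All the intervals $I_k$ with $k\ge j$ then contain zero, so $|\Delta_f(U_n)|\le|\Delta_f(U_{n,j})|\le3\lambda_j$. Hence $U_n$ keeps its rate on $\Sigma(L,a)$.

The sequence $Q(W_n)$ is tight and its law does not depend on $f$. A union bound over finitely many values $H_m$ shows that $S_0$ keeps its rate. By (11), so does $S_{k_n}$. Taking the positive part cannot increase the error.

*Part (ii).* Suppose that an estimator attains $\nu$ and keeps its rate. Fix $\beta<1$. There is an $M$ such that $\mathbb P_g[|\Delta_g(\widehat f(x))|\le M]\ge\beta$ for all $g\in\Sigma(L,a)$ and all large $n$.

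Fix $a<a'<1/2$, $0<L'<L$ and $\tau\neq0$, and let $\pm$ denote the sign of $\tau$. Choose $f\in\mathcal F$ with

$$f(x+u)=a'\pm L'u^2\chi(u)\qquad\text{for }|u|\le1,$$

where $\chi$ is smooth, $0\le\chi\le1$, and $\chi=1$ near zero. Such a density exists when the support of $\chi$ is small, because $2a'<1$. Define

$$\phi_n(x+u)=\pm\big(|\tau|\sqrt{a'}\,r_n-2L'u^2\big)_+,\qquad\iota_n=\int\phi_n=O(n^{-3/5}),\qquad g_n=\frac{f+\phi_n}{1+\iota_n}.$$

For $|u|\le1$,

$$(f+\phi_n)(x+u)-(f+\phi_n)(x)=\pm\Big(L'u^2\chi(u)-\min\big\{|\tau|\sqrt{a'}\,r_n,\ 2L'u^2\big\}\Big).$$

For large $n$ this is at most $L'u^2$ in absolute value. Hence $g_n\in\Sigma(L,a)$ for large $n$. Also $(g_n(x)-f(x))/(r_n\sqrt{a'})\to\tau$.

Expanding the logarithm gives

$$\mathrm{KL}(g_n,f)=\frac{1+o(1)}{2a'}\int\phi_n^2+O(\iota_n^2).$$

Since $\int(c-2L'u^2)_+^2\,\mathrm du=\frac{16}{15}c^{5/2}(2L')^{-1/2}$, we obtain

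$$n\,\mathrm{KL}(g_n,f)\longrightarrow C^*(L',a')\,|\tau|^{5/2}.$$

By Lemma 5.2 with $y=0$,

$$-\log\nu\big((\tau-M-1,\tau+M+1)\big)\le\frac{C^*(L',a')|\tau|^{5/2}+\log2}\beta.$$

The constant $M$ does not depend on $\tau$, so $C_\nu\le C^*(L',a')/\beta$. Letting $\beta\uparrow1$, $a'\downarrow a$ and $L'\uparrow L$ gives $C_\nu\le C^*(L,a)$. $\square$

## 5. Appendix

**Lemma 5.1.** *Let $X$ be $\delta$-close to $\nu$, with $\delta\ge0$, and let $\varepsilon>0$. Suppose that for every $t$,*

$$\mathbb P\big[|X-X'|>\varepsilon,\ \max\{|X|,|X'|\}\ge|t|\big]\le\min\big\{\nu((t-\delta-\varepsilon,t-\delta]),\ \nu((t+\delta,t+\delta+\varepsilon])\big\}.\tag{12}$$

*Then $X'$ is $(\delta+2\varepsilon)$-close to $\nu$. No independence is required.*

*Proof.* On each of the events $\{X\le t,\ X'>t+\varepsilon\}$ and $\{X>t,\ X'\le t-\varepsilon\}$, we have $|X-X'|>\varepsilon$ and $t$ lies between $X$ and $X'$. Both are therefore contained in the event in (12). It follows that

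$$\mathbb P[X'\le t+\varepsilon]\ge F(t-\delta)-\nu((t-\delta-\varepsilon,t-\delta])=F(t-\delta-\varepsilon),$$

$$\mathbb P[X'\le t-\varepsilon]\le F(t+\delta)+\nu((t+\delta,t+\delta+\varepsilon])=F(t+\delta+\varepsilon).\qquad\square$$

**Lemma 5.2.** *Suppose that $\Delta_f(\widehat f(x))\Rightarrow\nu$ under $f$. Let $g_n$ be densities such that*

$$\frac{g_n(x)-f(x)}{r_n\sqrt{f(x)}}\to\tau,\qquad\limsup_{n\to\infty}n\,\mathrm{KL}(g_n,f)\le I,$$

*and $\mathbb P_{g_n}[|\Delta_{g_n}(\widehat f(x))-y|\le M]\ge\beta>0$ for large $n$. Then, for every $M'>M$,*

$$\nu\big((y+\tau-M',\ y+\tau+M')\big)\ge e^{-(I+\log2)/\beta}.$$

*Proof.* Let $A_n$ be the event in the hypothesis. The data processing inequality for its indicator gives

$$n\,\mathrm{KL}(g_n,f)\ge\mathbb P_{g_n}[A_n]\log\frac1{\mathbb P_f[A_n]}-\log2.$$

Hence $\liminf\mathbb P_f[A_n]\ge e^{-(I+\log2)/\beta}$. We also have

$$\Delta_f(\widehat f(x))=\tau+o(1)+(1+o(1))\,\Delta_{g_n}(\widehat f(x)),$$

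with deterministic $o(1)$ terms. So, for $M<M''<M'$ and large $n$, the event $A_n$ implies $|\Delta_f(\widehat f(x))-y-\tau|\le M''$. The portmanteau theorem for closed sets completes the proof. $\square$
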